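\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S.\arabic{lemma}}
\newcommand{\cX}{\mathcal X}
\newcommand{\cB}{\mathcal B}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Rc}{R_{\mathrm{cap}}}
\newcommand{\Rs}{R_{\mathrm{sp}}}

\begin{document}

\title{Prior Mass Theorems for Bayesian Empirical Likelihood:\\
Sharp Rates and Ultrahigh Dimensional Variable Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bayesian empirical likelihood combines a prior with a likelihood built from estimating equations alone. We ask what a lower bound on the prior mass near the truth implies about its posterior. We first prove that, for any number of equations, the expected empirical likelihood ratio is at most the $2n$th power of the Hellinger affinity between the data law and the moment model. This gives a contraction theorem for arbitrary parameter spaces that needs no tests, entropy bounds or smoothness.
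Now suppose that the prior puts mass at least $\exp(-ne_n^2)$ within distance $e_n\to0$ of the truth, and that $ne_n^2$ exceeds a large multiple of the dimension $p$. Under $k$ moments and nondegeneracy conditions, the worst-case contraction rate is exactly $e_n+n^{1/k}p^{1/2}e_n^2$ for a mean vector, and $e_n+n^{1/k}\min(p^{1/2}e_n^2,e_n)$ for linear regression with bounded covariates. The second terms come from a single large weight. Capping the weights at $2/n$ removes them, even with two moments.
Finally, for regression with $p\ge n$ bounded covariates, finite error variance and a sparsity prior, a capped likelihood with relaxed equations contracts at the rate $(s\log p/n)^{1/2}$, where $s$ is the sparsity. For fixed $s$ and signals of larger order than this rate, a spike and Laplace prior selects the true model and yields a normal limit with the oracle sandwich covariance.
\end{abstract}

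\section{Introduction}

Empirical likelihood (EL) was introduced by Owen (1988, 1990) and carried over to general estimating equations by Qin and Lawless (1994). Its behavior depends strongly on the dimension $p$. At the true parameter, a normal limit for the log EL ratio was obtained for $p$ up to about $n^{1/3}$ by Hjort et al.\ (2009), up to about $n^{1/2}$ by Chen et al.\ (2009), and up to about $n^{2/3}$ for sub-Gaussian data by Shen and Xu (2026). Estimation also requires control away from the truth. Chang et al.\ (2015) proved consistency with $o(n^{1/2-1/k})$ equations whose envelope has $k$ moments, and Tang and Leng (2010) studied variable selection by penalized EL in growing dimension. To go past the sample size, Shi (2016) relaxed the equations to inequalities, and Chang et al.\ (2018) penalized the Lagrange multiplier.

Lazar (2003) proposed Bayesian empirical likelihood (BEL), in which EL takes the place of the likelihood in Bayes' formula. Theory for BEL and its exponentially tilted relative in fixed dimension can be found in Schennach (2005), Grend\'ar and Judge (2009), Yang and He (2012) and Chib et al.\ (2018). Chang et al.\ (2024) allowed exponentially many equations for a parameter of fixed dimension. Tang and Yang (2022) multiplied the tilted likelihood by an exponentiated empirical risk, and obtained selection and normal limits in sparse models under regularity conditions on the loss.

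Our starting point is Cheng and Zhao (2022), who used BEL to select variables for a mean vector and in linear regression. Their consistency theorems have an unusual feature: the only assumption on the prior is that it charges a neighborhood of the truth. General theorems for ordinary posteriors also require tests or entropy bounds (Ghosal et al., 2000), and prior mass by itself is not enough (Barron et al., 1999). It becomes enough when the likelihood is raised to a power below one (Walker and Hjort, 2001; Zhang, 2006; Bhattacharya et al., 2019). The results of Cheng and Zhao stop short of $p=n^{1/2}$, and they left ultrahigh dimensions open. This raises three questions. Is there a general prior mass principle for BEL? Is the barrier near $n^{1/2}$ real? Can it be removed?

We answer these questions as follows.
\begin{enumerate}
\item There is a general principle, and it holds in the Hellinger distance from the data law to the moment model (Theorems \ref{thm:hell} and \ref{thm:general}). It is valid in finite samples and on any parameter space. Apart from integrability, conditions on the estimating function are needed only on the set that carries the prior mass.
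\item In Euclidean distance the barrier is real. Under moment and nondegeneracy conditions we find the exact worst-case rates for the mean and for regression (Theorems \ref{thm:upper} and \ref{thm:lower}). With $k<\infty$ moments and prior mass $\exp(-Cp)$, where $C$ is a large constant, the rate $(p/n)^{1/2}$ is guaranteed if and only if $p=O(n^{1/2-1/k})$. Regression with bounded errors has no such barrier. We also find that the moment condition printed in Cheng and Zhao (2022) is not sufficient for their conclusions.
\item The barrier disappears when no weight may exceed $2/n$. Prior mass then gives the full rate for $p=o(n)$ with two error moments (Theorem \ref{thm:cap}). After the equations of the unselected variables are relaxed, regression with a sparsity prior can be handled whenever $s\log p=o(n)$ (Theorem \ref{thm:sparse}). For fixed $s$ and sufficiently strong signals we obtain selection consistency and calibrated credible intervals (Theorem \ref{thm:oracle}).
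\end{enumerate}

Several ideas are borrowed. The proof of Theorem \ref{thm:hell} adapts the argument by which Csisz\'ar (1984) bounded the probability that an empirical measure falls in a convex set. Large deviation methods were applied to EL by Kitamura (2001). Integrating a pointwise bound against the prior is the usual route to results on fractional posteriors. Ghosh and Chaudhuri (2019) showed that EL weights degenerate at a false parameter value, and a finite-sample effect of this kind drives our lower bounds. Bounds on EL weights have been used in survey sampling (Chen et al., 2002). Our treatment of heavy tails follows the small-ball and contraction arguments of Koltchinskii and Mendelson (2015) and Lugosi and Mendelson (2021).

Section 2 defines the likelihoods. Section 3 states the results, and Section 4 discusses their scope. All proofs are in the Supplementary Material that follows Section 4.

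\section{BEL for estimation and variable selection}

\subsection{BEL for general estimating equations}

Let $\mathbf Z=(Z_1,\ldots,Z_n)$ be independent observations with law $P$. Let $\Theta$ be a measurable space. The estimating function $g(z,\theta)\in\mathbb R^r$ is jointly measurable and $P$-integrable for each $\theta$. Given closed convex sets $C(\theta)\subset\mathbb R^r$, define
\begin{equation}\label{eq:R}
R(\theta)=\sup\Big\{\prod_{i=1}^n nw_i:\ w_i\ge0,\ \sum_{i=1}^n w_i=1,\ \sum_{i=1}^n w_ig(Z_i,\theta)\in C(\theta)\Big\},
\end{equation}
with $\sup\emptyset=0$. Thus $0\le R\le1$. The choice $C(\theta)=\{0\}$ is ordinary EL, and $C(\theta)=[-\nu,\nu]^r$ is the relaxed EL of Shi (2016). For a proper prior $\Pi$ that does not depend on the data, the posterior is
\begin{equation}\label{eq:post}
\Pi(\cB\mid\mathbf Z)=\int_{\cB}R(\theta)\,d\Pi(\theta)\Big/\int_\Theta R(\theta)\,d\Pi(\theta).
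\end{equation}
It exists when the denominator is positive. Unless we say otherwise, the law, the dimensions and the prior may all change with $n$. We write $\|\cdot\|$ for the Euclidean norm and $\|Y\|_{L_k}=(E|Y|^k)^{1/k}$.

\subsection{Capped BEL for the mean vector and for linear models}

For the mean vector, $Z=x\in\mathbb R^p$ and $g=x-\mu$. For linear regression, $Z=(x,y)$ and $g=x(y-x^T\beta)$. In both models $r=p$, and we write $\theta$ for $\mu$ or $\beta$.

Ordinary EL can move a long way toward one observation at little cost. For the mean, mixing feasible weights with a point mass gives
\begin{equation}\label{eq:spike}
R\{(1-\eta)\mu+\eta x_i\}\ge(1-\eta)^nR(\mu),\qquad 0\le\eta\le1 .
\end{equation}
A move of length $d=\eta\|x_i-\mu\|$ therefore costs at most about $nd/\|x_i-\mu\|$ in log likelihood, while a normal likelihood charges a multiple of $nd^2$.

To block such moves, define the \emph{capped} likelihood $\Rc(\theta)$ by \eqref{eq:R} with $C(\theta)=\{0\}$ and the extra constraint
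\[
\max_i w_i\le 2/n .
\]
It equals the ordinary EL ratio at every $\theta$ where the ordinary weights already obey the cap.

\subsection{From moderate to ultrahigh dimension}

When $p\ge n$, a sparse $\beta$ cannot be expected to satisfy all $p$ regression equations. We impose the equations of the selected variables exactly and ask the others to be small. Let $S(\beta)=\{j:\beta_j\ne0\}$ and $m=|S(\beta)|+1$. For a tolerance $\nu>0$ put
\[
C(\beta)=\Big\{G\in\mathbb R^p:\ G_j=0\text{ for }j\in S(\beta),\quad \sum_{j\in\mathcal T}G_j^2\le m\nu^2\text{ whenever }|\mathcal T|\le m\Big\}.
\]
The \emph{sparse} likelihood $\Rs(\beta)$ is \eqref{eq:R} with this set and with the cap $w_i\le2/n$. Like ordinary EL, both $\Rc$ and $\Rs$ are evaluated by maximizing $\sum_i\log w_i$ over a convex set. Their posteriors are defined as in \eqref{eq:post}.

\section{Posterior consistency and variable selection consistency}

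We say that a posterior \emph{contracts at rate} $\rho_n$ if it exists with probability tending to one and $\Pi(\|\theta-\theta_0\|>M_n\rho_n\mid\mathbf Z)\to0$ in probability for every $M_n\to\infty$. Section 3.1 treats general equations. Sections 3.2--3.4 treat the ordinary, capped and sparse likelihoods in turn.

\subsection{Posterior consistency for general estimating equations}

Fix a measurable subset $\cX$ of the sample space. In applications it is a set that contains all $n$ observations with high probability. Let $\cQ_\theta$ be the set of probability laws $Q$ that have a bounded density with respect to $P$ and satisfy $Q(\cX)=1$ and $E_Qg(Z,\theta)\in C(\theta)$. Define
\[
D(\theta)=\inf_{Q\in\cQ_\theta}\Big\{-2\log\int\sqrt{dP\,dQ}\Big\},
\]
with $\inf\emptyset=\infty$. This is the R\'enyi divergence of order $1/2$ from $P$ to the moment model at $\theta$. It is at least the squared Hellinger distance $\inf_{Q\in\cQ_\theta}\int(\sqrt{dP}-\sqrt{dQ})^2$.

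\begin{theorem}[Hellinger bound]\label{thm:hell}
For all $n$, $r$, $P$, $\cX$ and $\theta$,
\[
E\{R(\theta)\,I(Z_1,\ldots,Z_n\in\cX)\}\le\exp\{-nD(\theta)\}.
\]
If $P$, $g(\cdot,\theta)$ and $C(\theta)$ are fixed and $P$ has finite support $\cX$, then $n^{-1}\log E R(\theta)\to-D(\theta)$.
\end{theorem}

The bound has no factor that depends on the number of equations, and the second statement shows that its exponent cannot be improved. It controls the numerator of \eqref{eq:post} for every prior. The next theorem combines it with a bound on the denominator.

\begin{theorem}[Posterior consistency]\label{thm:general}
Let $e_n>0$ and $1\le M\le1/(8e_n)$. Suppose that $\Pi(\Theta_0)\ge\exp(-ne_n^2)$ for a measurable set $\Theta_0$, and that one of the following holds.
\begin{description}
\item[(a)] The likelihood is ordinary EL, $r\le ne_n^2$, and there are $L,U>0$ such that for all $\theta\in\Theta_0$,
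\[
\|Eg(Z,\theta)\|\le Ue_n,\qquad E\|g(Z,\theta)\|^2\le U^2r,\qquad \inf_{\|v\|=1}E|v^Tg(Z,\theta)|\ge L .
\]
In this case put $\alpha=16U/(LM)$.
\item[(b)] The likelihood is relaxed EL, and $\sup_z\|g(z,\theta)\|_\infty\le1$ and $\|Eg(Z,\theta)\|_\infty\le\nu/2$ for all $\theta\in\Theta_0$. In this case put $\alpha=4r\exp(-n\nu^2/8)$.
\end{description}
Let $\cB$ be a measurable set on which $D(\theta)>4M^2e_n^2$. With probability at least
\[
1-\alpha-nP(\cX^c)-\exp(-M^2ne_n^2),
\]
the posterior exists and $\Pi(\cB\mid\mathbf Z)\le2\exp(-M^2ne_n^2)$.
\end{theorem}

The parameter may be infinite dimensional or unidentified, and $g$ may be discontinuous in $\theta$. Case (b) allows $r$ to grow exponentially. The following corollary translates the conclusion into two familiar losses.

\begin{corollary}\label{cor:loss}
In Theorem \ref{thm:general}, $\cB$ may be taken to be the set of $\theta$ that violate the inequality in (i), or the one in (ii).
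\begin{description}
\item[(i)] In case (a), suppose that $\|g(z,\theta)\|\le B$ on $\cX\times\Theta$, and that $\|v^Tg(Z,\theta)\|_{L_2}\le U$ for all $\theta$ and all unit vectors $v$. The inequality is
\[
\|Eg(Z,\theta)\|\le6MUe_n+8BM^2e_n^2 .
\]
\item[(ii)] Suppose that $g(z,\theta)$ is a subgradient of a nonnegative loss $\ell(z,\theta)$ that is convex in $\theta\in\mathbb R^p$ and square integrable in $z$, and that $\ell(z,\theta_0)\le B$ on $\cX$. Put $f_\theta=\ell(Z,\theta)-\ell(Z,\theta_0)$, and put $\nu=0$ in case (a). The inequality is
\[
Ef_\theta\le2\nu\|\theta-\theta_0\|_1+6Me_n\|f_\theta\|_{L_2}+8BM^2e_n^2 .
\]
\end{description}
\end{corollary}

Part (ii) is an excess risk bound of Bernstein type. A Gibbs posterior needs a well chosen learning rate to obtain such a bound. BEL has no learning rate to choose.

\subsection{Exact rates for the mean vector and the linear regression model}

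Let $k\in[2,\infty]$, with $n^{1/\infty}=1$. The constants $L,U>0$ below do not depend on $n$, and $v$ ranges over all unit vectors.
\begin{description}
\item[Condition 1] (Mean.) $x=\mu_0+\epsilon$ with $E\epsilon=0$, and each coordinate of $\epsilon$ has $L_k$ norm at most $U$. Also $E|v^T\epsilon|\ge L$ and $\|v^T\epsilon\|_{L_2}\le U$.
\item[Condition 2] (Regression.) $y=x^T\beta_0+\epsilon$ with $E(x\epsilon)=0$, $\|x\|_\infty\le1$ and $\|\epsilon\|_{L_k}\le U$. Also $E|v^Tx|\ge L$, $E|\epsilon v^Tx|\ge L$, $\|v^Tx\|_{L_4}\le U$ and $\|\epsilon v^Tx\|_{L_2}\le U$.
\item[Condition 3] (Prior mass.) $e_n\to0$, $ne_n^2\ge p$, and $\Pi(\|\theta-\theta_0\|\le e_n)\ge\exp(-ne_n^2)$.
\end{description}
The lower bounds on first absolute moments are nondegeneracy conditions. By H\"older's inequality, such a bound follows from a lower bound on the second moment and an upper bound on a higher one. Condition 2 allows the error to depend on the covariates. Define
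\[
\Delta_n=\begin{cases}n^{1/k}p^{1/2}e_n^2&\text{for the mean},\\ n^{1/k}\min(p^{1/2}e_n^2,\ e_n)&\text{for regression}.\end{cases}
\]

\begin{theorem}[Posterior consistency]\label{thm:upper}
Under Condition 1 or 2, together with Condition 3, the ordinary BEL posterior contracts at rate $e_n+\Delta_n$.
\end{theorem}

The term $e_n$ is necessary, because the prior could be a point mass at distance $e_n$ from the truth. The next theorem shows that $\Delta_n$ is necessary too.

\begin{theorem}[Sharpness]\label{thm:lower}
Consider ordinary BEL and let $e_n\to0$.
\begin{description}
\item[(a)] For each $\alpha\in(0,1)$ there are $C_0,c>0$ with the following property. Suppose that $ne_n^2\ge C_0p$. In either model there are laws satisfying Condition 1 or 2 with $\theta_0=0$, $L=1/4$ and $U=2$, and priors with independent and identically distributed coordinates satisfying Condition 3, such that for large $n$,
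\[
\Pi\big(\|\theta\|\ge c\Delta_n\text{ and more than half of the $\theta_j$ are nonzero}\mid\mathbf Z\big)\ge1-\exp(-ne_n^2/4)
\]
with probability at least $1-\alpha$. In regression, the errors are symmetric and independent of the covariates.
\item[(b)] Suppose that $ne_n^2/(p\log n)\to\infty$. For \emph{every} sequence of laws satisfying Condition 1, there are priors satisfying Condition 3 for which
\[
\Pi\big(\|\mu-\mu_0\|\ge Lp^{1/2}e_n^2/64\mid\mathbf Z\big)\to1\quad\text{in probability.}
\]
\end{description}
\end{theorem}

Table \ref{tab} gives the consequences when $ne_n^2=C_0p$. For finite $k$, the exponent $1/2-1/k$ is the one in the sufficient condition of Chang et al.\ (2015). For a prior mass theorem it is also necessary. Part (b) shows that, for the mean, even normal data do not remove the barrier near $n^{1/2}$.

\begin{table}[ht]
\centering
\caption{Necessary and sufficient growth of $p$ for ordinary BEL, over all laws and priors satisfying the conditions with $ne_n^2=C_0p$ and $p=o(n)$.}\label{tab}
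\medskip
\begin{tabular}{|l|c|c|}
\hline
Model & Rate $(p/n)^{1/2}$ & Consistency\\
\hline
Mean & $p=O(n^{1/2-1/k})$ & $p=o(n^{2(1-1/k)/3})$\\
Regression, $k<\infty$ & $p=O(n^{1/2-1/k})$ & $p=o(n^{2(1-1/k)/3}+n^{1-2/k})$\\
Regression, $k=\infty$ & all $p=o(n)$ & all $p=o(n)$\\
\hline
\end{tabular}
\end{table}

The construction in part (a) is very simple for the mean with $k=\infty$. The data are independent fair signs, and each $\mu_j$ has a prior on three points $\{-a,0,a\}$. Take $p\asymp n^{3/4}$ and $ne_n^2=p\log n$. Then $a\asymp n^{-1/4}\log n$, which is far larger than every coordinate of the sample mean. Nevertheless, BEL declares most coordinates nonzero, and its error grows like $n^{1/8}\log n$.

The term $\Delta_n$ also matters for the LASSO prior, already when $p=1$. Let $x=1+\epsilon$, where $\epsilon$ has a fixed law with mean zero, is bounded above, and satisfies $P(\epsilon<-t)\asymp t^{-7/2}$. Use the Laplace density $(\gamma/2)\exp(-\gamma|\mu|)$ with $\gamma=n^{3/4}$. With probability tending to one, $\min_i\epsilon_i\le-n^{0.27}$, and then \eqref{eq:spike} gives
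\[
R(\mu)\ge\exp(-2n^{0.73})R(1)\qquad\text{for all }\mu\in[0,1].
\]
Moreover $\log R(1)=O_P(1)$ by Owen (1990), $\Pi([0,1])\to1/2$, and $\Pi(|\mu|>t)=\exp(-tn^{3/4})$. Hence the posterior concentrates at $0$ although the mean is $1$. The example meets the printed hypotheses of Theorems 3.1 and 3.3 of Cheng and Zhao (2022), with $k=3$, $\delta=0.4$ and $h=3/4$ in their notation. The exponent $1/(4k)$ in their growth condition suggests that more than $k$ moments were intended.

\subsection{Posterior consistency and variable selection for capped BEL}

\begin{theorem}[Posterior consistency]\label{thm:cap}
Under Condition 1 or 2 with $k=2$, together with Condition 3, the capped BEL posterior contracts at rate $e_n$.
\end{theorem}

In particular, prior mass $\exp\{-O(p)\}$ on a ball of radius $O\{(p/n)^{1/2}\}$ around the truth gives the rate $(p/n)^{1/2}$ for all $p=o(n)$.

As an example, take independent Laplace priors with parameter $\gamma$. The cube of half-width $n^{-1/2}$ around $\theta_0$ has mass at least $\exp(-\gamma\|\theta_0\|_1)(1+n^{1/2}/\gamma)^{-p}$. Condition 3 therefore holds with
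\[
ne_n^2=p+\gamma\|\theta_0\|_1+p\log(1+n^{1/2}/\gamma),
\]
provided that this quantity is $o(n)$.

Contraction gives variable selection through the thresholding rule of Cheng and Zhao (2022). Suppose that $t_n/e_n\to\infty$ and that every nonzero $|\theta_{0j}|$ exceeds $2t_n$. On the ball $\|\theta-\theta_0\|\le t_n$, the set $\{j:|\theta_j|>t_n\}$ is the true support. The rule therefore recovers the support with posterior probability tending to one.

\subsection{Posterior consistency and variable selection in ultrahigh dimension}

Let $S_0=S(\beta_0)$ and $s=|S_0|\ge1$.
\begin{description}
\item[Condition 4] $p\ge n$ and $s\log p=o(n)$. The marginal law of $\epsilon$ does not depend on $n$, and $\sigma^2=E\epsilon^2$. The tolerance is $\nu=A(\log p/n)^{1/2}$ for a constant $A\ge6\sigma$.
\end{description}

\begin{theorem}[Posterior consistency]\label{thm:sparse}
Assume Condition 2 with $k=2$ and Condition 4. Suppose that for constants $c_1,c_2>0$ and large $n$,
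\[
\Pi\{S(\beta)=S_0,\ \|\beta-\beta_0\|\le(s/n)^{1/2}\}\ge p^{-c_1s},\qquad
\Pi\{|S(\beta)|>c_2s\}\le p^{-(c_1+2)s}.
\]
Then the posterior based on $\Rs$ contracts at rate $(s\log p/n)^{1/2}$, and $\Pi\{|S(\beta)|>c_2s\mid\mathbf Z\}\to0$ in probability.
\end{theorem}

When $\log(p/s)\asymp\log p$, this is the minimax rate for normal errors (Raskutti et al., 2011). Thresholding applies as in Section 3.3.

For a concrete prior, fix $\gamma>0$ and draw the coordinates independently from
\begin{equation}\label{eq:slab}
(1-p^{-2})\,\delta_0+p^{-2}\,\mathrm{Laplace}(\gamma).
\end{equation}
Castillo et al.\ (2015) studied priors of this kind for normal errors. If $\|\beta_0\|_\infty=O(1)$, then \eqref{eq:slab} satisfies the hypotheses with $c_1=3$ and $c_2=5$. Indeed, a cube of half-width $n^{-1/2}$ shows that the first probability is at least $(cp^{-2}n^{-1/2})^s/2$ for some $c>0$, and a union bound gives $\Pi\{|S(\beta)|\ge m\}\le p^{-m}$. The prior does not use $s$. For fixed $s$ it needs no thresholding.

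\begin{theorem}[Variable selection consistency and oracle limit]\label{thm:oracle}
Assume Condition 2 with $k=2$ and Condition 4, and use $\Rs$ with the prior \eqref{eq:slab}. Suppose that $s$ and the law of $(x_{S_0},\epsilon)$ do not depend on $n$, that $\|\beta_0\|_\infty=O(1)$, and that
\[
(n/\log p)^{1/2}\min_{j\in S_0}|\beta_{0j}|\to\infty .
\]
Let $\hat\beta$ be the least squares estimator based on the variables in $S_0$. Put $J=E(x_{S_0}x_{S_0}^T)$, $\Omega=E(\epsilon^2x_{S_0}x_{S_0}^T)$ and $V=J^{-1}\Omega J^{-1}$. Then, in probability,
\[
\Pi\{S(\beta)=S_0\mid\mathbf Z\}\to1,\qquad
\big\|\Pi(\beta_{S_0}\in\cdot\mid\mathbf Z)-\mathcal N(\hat\beta,V/n)\big\|_{TV}\to0 .
\]
\end{theorem}

Since $n^{1/2}(\hat\beta-\beta_{0,S_0})$ converges in law to $\mathcal N(0,V)$, equal-tailed credible intervals for the nonzero coefficients have asymptotically correct coverage. This holds whenever $\log p=o(n)$, for errors that may be skewed and heteroscedastic and need not have more than two moments.

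\section{Discussion}

Prior mass controls the BEL posterior in Hellinger distance. Whether it also controls the parameter depends on how far a small contamination can move that parameter. For least squares with bounded errors the movement is small. For a high dimensional mean it is large, because a typical observation lies at distance of order $p^{1/2}$ from the center. This is the source of the barrier near $n^{1/2}$. The EL equations themselves remain solvable: under Condition 1, Lemma \ref{lem:weights} gives positive weights at the truth with probability tending to one for all $p=o(n)$.

The results have several limits. Convergence is in probability. The lower bounds concern the worst prior with a given mass, so a particular prior may do better. The bounds for ordinary and capped EL require $r\le ne_n^2$, so they do not capture gains from sparsity below $(p/n)^{1/2}$. The sparse likelihood needs an upper bound on the error variance. For growing $s$ we prove contraction and selection by thresholding, but no normal limit. Finally, we make no claim about the mixing time of samplers for these posteriors.

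\section*{SUPPLEMENTARY MATERIAL}
\setcounter{equation}{0}
\renewcommand{\theequation}{S.\arabic{equation}}

\subsection*{S.1\quad Proof of Theorem \ref{thm:hell}}

Fix $\theta$ and let $Y=R(\theta)I(Z_1,\ldots,Z_n\in\cX)$. We may assume that $EY>0$. Where $Y>0$, the maximizer $w$ in \eqref{eq:R} is positive and unique, by strict concavity of $\sum_i\log w_i$. It is therefore equivariant under permutations of the data. It is also measurable, since it is the limit as $t\to\infty$ of the maximizers over the simplex of $\sum_i\log w_i-t\,\mathrm{dist}\{\sum_iw_ig(Z_i,\theta),C(\theta)\}^2$.

Let $P^*$ be the law with density $Y/EY$ with respect to $P^n$, and write $E^*$ for its expectation. This law is exchangeable. Its one-dimensional marginal $P_1$ has a density $q\le1/EY$ with respect to $P$. Put
\[
u(z)=E^*(nw_1\mid Z_1=z),\qquad dQ=uq\,dP .
\]
For every $P$-integrable $f$, exchangeability gives
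\[
E_Qf=E^*\{nw_1f(Z_1)\}=E^*\sum_iw_if(Z_i).
\]
Hence $Q$ is a probability law on $\cX$, and $E_Qg(Z,\theta)\in C(\theta)$ because $C(\theta)$ is closed and convex. Its density is at most $n/EY$. Thus $Q\in\cQ_\theta$.

Since $Y\log Y$ is bounded, the terms in the identity
\[
\log EY=E^*\log Y-\KL(P^*\|P^n)
\]
are finite. Exchangeability and the conditional Jensen inequality give
\[
E^*\log Y=nE^*\log(nw_1)\le nE_{P_1}\log u .
\]
Also
\[
\KL(P^*\|P^n)=\KL(P^*\|P_1^n)+n\KL(P_1\|P)\ge nE_{P_1}\log q .
\]
One more use of Jensen's inequality yields
\[
\log EY\le2nE_{P_1}\log\sqrt{u/q}\le2n\log\int\sqrt{uq}\,dP\le-nD(\theta).
\]

For the second statement, if $\cQ_\theta$ is empty then $ER(\theta)=0$. Otherwise let $Q$ attain $D(\theta)$, and let $P'$ be the probability law proportional to $\sqrt{PQ}$. Then $\KL(P'\|P)+\KL(P'\|Q)=D(\theta)$. Choose possible empirical laws $P'_n\to P'$ with the same support as $P'$. The sample has empirical law $P_n'$ with probability at least $(n+1)^{-|\cX|}\exp\{-n\KL(P'_n\|P)\}$ (Cover and Thomas, 2006, Theorem 11.1.4). On that event the weights $w_i=Q(Z_i)/\{nP'_n(Z_i)\}$ are feasible, so $R(\theta)\ge\exp\{-n\KL(P'_n\|Q)\}$. Thus $\liminf n^{-1}\log ER(\theta)\ge-D(\theta)$. \qed

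\subsection*{S.2\quad Four lemmas}

Write $P_n$ for the empirical measure and $\zeta_1,\ldots,\zeta_n$ for independent fair signs. For a class $\mathcal F$ of functions, put
\[
\mathfrak R(\mathcal F)=E\sup_{f\in\mathcal F}n^{-1}\sum_i\zeta_if(Z_i).
\]
We use two standard facts (Boucheron et al., 2013, Chapter 11). By symmetrization, both $E\sup_f(P_n-P)f$ and $E\sup_f(P-P_n)f$ are at most $2\mathfrak R(\mathcal F)$. By contraction, $\mathfrak R(\phi\circ\mathcal F)\le K\mathfrak R(\mathcal F)$ when $\phi$ is $K$-Lipschitz and $\phi(0)=0$. All our classes are continuously indexed by subsets of $\mathbb R^p$ or $\mathbb R^r$, so the suprema are measurable.

\begin{lemma}\label{lem:weights}
Let $g_1,\ldots,g_n$ be independent copies of $g\in\mathbb R^r$ with $\inf_{\|v\|=1}E|v^Tg|\ge L$, and let $0<\tau\le1/3$. With probability at least
\[
1-\frac4{L\tau}\Big\{\|Eg\|+(E\|g\|^2/n)^{1/2}\Big\},
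\]
there are $a_i\in[-\tau,\tau]$ with $\sum_i(1+a_i)g_i=0$. The weights $w_i=(1+a_i)/\sum_l(1+a_l)$ then satisfy $w_i\le2/n$ and $\prod_inw_i\ge\exp(-n\tau^2)$.
\end{lemma}

\begin{proof}
Let $m=(E\|g\|^2/n)^{1/2}$ and $\bar g=n^{-1}\sum_ig_i$. By symmetrization and contraction, the nonnegative variable $\sup_{\|v\|\le1}(P-P_n)|v^Tg|$ has mean at most $2m$. Also $E\|\bar g\|\le\|Eg\|+m$. By Markov's inequality, with the stated probability,
\[
\inf_{\|v\|=1}P_n|v^Tg|\ge L/2\quad\text{and}\quad\|\bar g\|\le L\tau/2 .
\]
The compact convex set $\{n^{-1}\sum_ia_ig_i:\max_i|a_i|\le\tau\}$ has support function $\tau P_n|v^Tg|$. On this event it contains the ball of radius $L\tau/2$, and hence the point $-\bar g$.

Let $\bar a$ be the average of the $a_i$. Then $nw_i=(1+a_i)/(1+\bar a)\le(1+\tau)/(1-\tau)\le2$, and
\[
\sum_i\log(nw_i)\ge\sum_i(a_i-a_i^2)-n\bar a\ge-n\tau^2 . \qedhere
\]
\end{proof}

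\begin{lemma}\label{lem:denom}
Let $\tilde R$ be any of our likelihoods, and let $\Pi(\Theta_0)>0$. If $\Pr\{\tilde R(\theta)<b\}\le\alpha/2$ for each $\theta\in\Theta_0$, then $\int\tilde R\,d\Pi\ge b\,\Pi(\Theta_0)/2$ with probability at least $1-\alpha$.
\end{lemma}

\begin{proof}
By Fubini's theorem and Markov's inequality, the set $\{\theta\in\Theta_0:\tilde R(\theta)<b\}$ carries more than half of $\Pi(\Theta_0)$ with probability at most $\alpha$.
\end{proof}

\begin{lemma}\label{lem:moment}
Let $F\in L_2(P)$ satisfy $F\ge-b$ on $\cX$, where $b\ge0$, and $E_QF\le0$ for all $Q\in\cQ_\theta$. If $d>0$ and $D(\theta)\le d^2$, then
\[
EF\le3d\|F\|_{L_2}+2bd^2 .
\]
\end{lemma}

\begin{proof}
We may assume that $\|F\|_{L_2}>0$. Let $t>0$ satisfy $tb\le1/2$. For $Q\in\cQ_\theta$, the Cauchy--Schwarz inequality gives
\[
\Big(\int\sqrt{dP\,dQ}\Big)^2\le E_Q(1+tF)\int_{\cX}\frac{dP}{1+tF}\le E(1-tF+2t^2F^2).
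\]
Here we used that $1-u+2u^2$ is positive for all $u$ and is at least $1/(1+u)$ for $u\ge-1/2$. It follows that $d^2\ge D(\theta)\ge tEF-2t^2EF^2$, that is, $EF\le d^2/t+2tEF^2$. Now take $1/t=2b+\|F\|_{L_2}/d$.
\end{proof}

For $\rho>0$, let $\cW(\rho)$ be the set of probability vectors with $\max_iw_i\le2/n$ and $\prod_inw_i\ge\exp(-n\rho^2)$. Since $\log(1+a)\le a-a^2/4$ on $(-1,1]$, all positive capped weights satisfy
\begin{equation}\label{eq:chi}
\sum_i(nw_i-1)^2\le-4\sum_i\log(nw_i).
\end{equation}

\begin{lemma}\label{lem:cap}
Let $\mathcal F$ contain the zero function, and let $\|f\|_{L_2}\le K$ for all $f\in\mathcal F$, where $K>0$. Then the nonnegative variable
\[
\sup_{w\in\cW(\rho)}\ \sup_{f\in\mathcal F}\Big\{\sum_iw_if(Z_i)-Ef\Big\}
\]
has mean at most $2K\rho+4\mathfrak R(\mathcal F)$.
\end{lemma}

\begin{proof}
For $t>0$ let $\phi(y)=y+\max_{|a|\le1}(ay-ta^2)$. This function is $2$-Lipschitz, $\phi(0)=0$, and $\phi(y)\le y+y^2/(4t)$. Let $w\in\cW(\rho)$ and $a_i=nw_i-1\in[-1,1]$. Then $(1+a_i)y\le ta_i^2+\phi(y)$ for all $y$, so \eqref{eq:chi} gives
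\[
\sum_iw_if(Z_i)-Ef\le4t\rho^2+\frac{K^2}{4t}+(P_n-P)\phi(f).
\]
Take $t=K/(4\rho)$ and apply symmetrization and contraction.
\end{proof}

\subsection*{S.3\quad Proofs of Theorem \ref{thm:general}, Corollary \ref{cor:loss} and Theorem \ref{thm:upper}}

\begin{proof}[Proof of Theorem \ref{thm:general}]
Let $\theta\in\Theta_0$. In case (a), Lemma \ref{lem:weights} with $\tau=Me_n$ gives $R(\theta)\ge\Rc(\theta)\ge\exp(-M^2ne_n^2)$, except with probability $8U/(LM)$. In case (b), Hoeffding's inequality shows that the uniform weights are feasible, so that $R(\theta)=1$, except with probability $2r\exp(-n\nu^2/8)$. By Lemma \ref{lem:denom}, with probability at least $1-\alpha$,
\begin{equation}\label{eq:evidence}
\int R\,d\Pi\ge\tfrac12\exp(-2M^2ne_n^2).
\end{equation}
In case (a) the same bound holds for $\Rc$.

By Theorem \ref{thm:hell}, Fubini's theorem and Markov's inequality, $\int_\cB R\,d\Pi\le\exp(-3M^2ne_n^2)$ except with probability $nP(\cX^c)+\exp(-M^2ne_n^2)$. Dividing by \eqref{eq:evidence} proves the theorem.
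\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:loss}]
It suffices to prove each inequality when $D(\theta)\le4M^2e_n^2$. We use Lemma \ref{lem:moment} with $d=2Me_n$.

For (i), take $F=v^Tg(Z,\theta)$ and $b=B$, and maximize over unit vectors $v$.

For (ii), put $c=\nu\|\theta-\theta_0\|_1$ and $F=f_\theta-c$. Convexity gives $f_\theta\le(\theta-\theta_0)^Tg(Z,\theta)$, so $E_QF\le0$ on $\cQ_\theta$. Also $F\ge-B-c$ on $\cX$. Therefore
\[
Ef_\theta\le c+6Me_n(\|f_\theta\|_{L_2}+c)+8M^2e_n^2(B+c),
\]
and $6Me_n+8M^2e_n^2\le1$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Write $d=\|\theta-\theta_0\|$ and $U_1=\max(1,U^2)$. In both models, for every unit vector $v$,
\begin{equation}\label{eq:lip}
\|v^T\{g(Z,\theta)-g(Z,\theta_0)\}\|_{L_2}\le U_1d .
\end{equation}
Hence $\|Eg(Z,\theta)\|\le U_1d$, $E\|g(Z,\theta)\|^2\le p(U+U_1d)^2$ and $E|v^Tg(Z,\theta)|\ge L-U_1d$. For large $n$, case (a) of Theorem \ref{thm:general} thus applies to $\Theta_0=\{d\le e_n\}$, with constants $L/2$ and $U+U_1$. Fix $M\ge1$ and consider $\theta\ne\theta_0$ with $D(\theta)\le4M^2e_n^2$.

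\emph{Mean.} By Minkowski's inequality, $\|\epsilon\|$ has $L_k$ norm at most $Up^{1/2}$. Let $\cX=\{\|\epsilon\|\le B\}$ with $B=MUn^{1/k}p^{1/2}$, so that $nP(\cX^c)\le M^{-2}$. Take $F=(\mu-\mu_0)^T(\mu-x)/d$. Then $E_QF=0$ on $\cQ_\mu$, $EF=d$, $\|F\|_{L_2}\le d+U$, and $F\ge-B$ on $\cX$. Lemma \ref{lem:moment} gives
\[
d\le6Me_n(d+U)+8M^2e_n^2B .
\]

\emph{Regression.} Let $\cX=\{|\epsilon|\le B,\ \|x\|_\infty\le1\}$ with $B=MUn^{1/k}$, so that again $nP(\cX^c)\le M^{-2}$. Put $t=x^T(\beta_0-\beta)$ and
\[
F=(\beta_0-\beta)^Tg(Z,\beta)=t(\epsilon+t).
\]
Then $E_QF=0$ on $\cQ_\beta$, $EF=Et^2\ge L^2d^2$, and $\|F\|_{L_2}\le Ud+U^2d^2$. We have both $F\ge-\epsilon^2/4$ and $F\ge-|\epsilon t|$, and $|t|\le p^{1/2}d$ on $\cX$. Lemma \ref{lem:moment} gives
\[
L^2d^2\le6Me_n(Ud+U^2d^2)+8M^2e_n^2\min(B^2,Bp^{1/2}d).
\]

Since $e_n\to0$, either inequality implies $d\le C_M(e_n+\Delta_n)$ for large $n$, where $C_M$ depends only on $M$, $L$ and $U$. By Theorem \ref{thm:general}, the set $\{d>C_M(e_n+\Delta_n)\}$ has posterior mass at most $2\exp(-M^2)$, except with probability $O(1/M)$. As $M$ is arbitrary, the theorem follows.
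\end{proof}

\subsection*{S.4\quad Proof of Theorem \ref{thm:lower}}

\emph{Part (a), Step 1: the laws.} Let $q=2\log(2/\alpha)$ and $H=(n/q)^{1/k}$, and take $n$ so large that $n\ge q$ and $e_n\le1$. All the variables introduced next are independent. Let $\xi$ be uniform on $\{-1,1\}^p$. Toss a coin with success probability $q/n$, and set $T=H$ on success and $T=1$ otherwise. Then $T\ge1$ and $\|T\|_{L_k}\le2^{1/2}$.

For the mean, take $x=T\xi$ and $b=1$. Call the observation \emph{marked} if its coin succeeds.

For regression, let $b=\min\{1,(pe_n^2)^{-1/2}\}$. Toss a second, fair coin, and set $\Lambda=b$ on success and $\Lambda=1$ otherwise. Take $x=\Lambda\xi$ and $y=\epsilon=\zeta T$, where $\zeta$ is a fair sign. Call the observation marked if both coins succeed.

For a unit vector $v$ we have $E(v^T\xi)^4\le3$. The inequality $\|Y\|_{L_1}\ge\|Y\|_{L_2}^3/\|Y\|_{L_4}^2$ then gives $E|v^T\xi|\ge3^{-1/2}$. So Condition 1 or 2 holds with $L=1/4$ and $U=2$. In both models $Eg(Z,\theta)=-\kappa\theta$, where $\kappa=1$ for the mean and $\kappa=E\Lambda^2\in[1/2,1]$ for regression.

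\emph{Step 2: the prior.} Put $K=16/e_n^2$. Define a number $a$, and a point $\theta(Z)$ for each marked observation, by
\[
a=\frac H{K+1},\quad\theta(Z)=a\xi\quad\text{(mean)};\qquad
a=\frac{bH}{K+b^2p},\quad\theta(Z)=a\zeta\xi\quad\text{(regression)}.
\]
In both cases $a\ge bHe_n^2/17$, and substitution shows that a marked observation satisfies
\begin{equation}\label{eq:marked}
g\{Z,\theta(Z)\}=K\theta(Z).
\end{equation}
Under the prior, let each coordinate be $0$ with probability $\exp(-ne_n^2/p)$, and otherwise $\pm a$ with equal probabilities. Then $\Pi(\{0\})=\exp(-ne_n^2)$, so Condition 3 holds. If $C_0\ge1$, each point of $\{-a,a\}^p$ has mass at least $4^{-p}$.

\emph{Step 3: balancing the other observations.} Fix $\theta$ and put $h=g(Z,\theta)+\kappa\theta$, which has mean zero. We claim that
\begin{equation}\label{eq:l1l2}
E|v^Th|\ge c_0\|v^Th\|_{L_2}>0\qquad\text{for all }v\ne0,
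\end{equation}
with an absolute constant $c_0$. For the mean, $h=x$ and the claim follows from Step 1. For regression, $v^Th=Y_1-Y_2$, where
\[
Y_1=\zeta T\Lambda v^T\xi,\qquad Y_2=\Lambda^2(v^T\xi)(\theta^T\xi)-\kappa v^T\theta .
\]
Averaging over $\zeta$ gives $E|v^Th|\ge\max(E|Y_1|,E|Y_2|)$. By Step 1, $E|Y_1|\ge\|Y_1\|_{L_2}/8>0$. The variable $Y_2$ is a polynomial of degree at most three in independent fair signs. Bonami's inequality (O'Donnell, 2014, Section 9.1) gives $\|Y_2\|_{L_4}\le3^{3/2}\|Y_2\|_{L_2}$, and hence $E|Y_2|\ge\|Y_2\|_{L_2}/27$. This proves \eqref{eq:l1l2}.

Condition on observation $i$ and its coins, suppose that it is marked, and take $\theta=\theta(Z_i)$. Apply Lemma \ref{lem:weights} with $\tau=e_n/4$ to the other $n-1$ copies of $h$, after transforming them to have identity covariance. Except with conditional probability $O(C_0^{-1/2})$, there is a probability vector $(w'_l)_{l\ne i}$ such that
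\begin{equation}\label{eq:others}
\sum_{l\ne i}w'_lg(Z_l,\theta)=-\kappa\theta,\qquad\prod_{l\ne i}(n-1)w'_l\ge\exp(-ne_n^2/16).
\end{equation}
There is no marked observation with probability at most $\exp(-q/2)=\alpha/2$. The expected number of marked observations for which \eqref{eq:others} fails is $O(qC_0^{-1/2})$. Choose $C_0\ge34$ so that this is at most $\alpha/2$. With probability at least $1-\alpha$, some marked observation $i$ then satisfies \eqref{eq:others}.

\emph{Step 4: the posterior.} Give that observation the weight $\eta=\kappa/(\kappa+K)$, and give the others the weights $(1-\eta)w'_l$. By \eqref{eq:marked} and \eqref{eq:others}, these weights are feasible at $\theta(Z_i)$. Since $e_n^2/33\le\eta\le e_n^2/16$, we have $n\eta\ge1$ and
\[
R\{\theta(Z_i)\}\ge n\eta(1-\eta)^{n-1}\exp(-ne_n^2/16)\ge\exp(-3ne_n^2/16).
\]
The denominator of the posterior is thus at least $4^{-p}\exp(-3ne_n^2/16)$.

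The prior probability that at least half of the coordinates vanish is at most $2^p\exp(-ne_n^2/2)$. As $R\le1$, the posterior probability of this event is at most
\[
8^p\exp(-5ne_n^2/16)\le\exp(-ne_n^2/4).
\]
Every other point in the support of the prior has $\|\theta\|\ge a(p/2)^{1/2}\ge\Delta_n/\{17(2q)^{1/2}\}$. This proves part (a).

\emph{Part (b).} Let $\eta=e_n^2/16$. Put prior mass $\exp(-ne_n^2)$ at $\mu_0$, and spread the rest uniformly on the shell
\[
\{\mu:\ L\eta p^{1/2}/4\le\|\mu-\mu_0\|\le n\}.
\]
Condition 1 gives $E\|\epsilon\|\ge p^{-1/2}E\|\epsilon\|_1\ge Lp^{1/2}$ and $E\|\epsilon\|^2\le U^2p$. By the Paley--Zygmund and Markov inequalities and $p=o(n)$, with probability tending to one some $i$ satisfies $Lp^{1/2}/2\le\|\epsilon_i\|\le n$.

Apply Lemma \ref{lem:weights} with $\tau=e_n/4$, and argue as in Lemma \ref{lem:denom}. With probability tending to one, $R(\mu)\ge\exp(-ne_n^2/16)$ on at least half of the volume of the ball $\|\mu-\mu_0\|\le1/n$. For large $n$, the map $\mu\mapsto(1-\eta)\mu+\eta x_i$ sends this subset into the shell, because $n\eta\to\infty$. The image has prior mass at least $\{(1-\eta)/n^2\}^p/4\ge n^{-3p}$. On it, $R\ge\exp(-3ne_n^2/16)$ by \eqref{eq:spike}. The posterior mass of $\mu_0$ is therefore at most $n^{3p}\exp(-13ne_n^2/16)$, which tends to zero. \qed

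\subsection*{S.5\quad Proof of Theorem \ref{thm:cap}}

Fix $M\ge1$. As in the proof of Theorem \ref{thm:upper}, the bound \eqref{eq:evidence} holds for $\Rc$ except with probability $O(1/M)$. The set $\{\Rc<\exp(-4M^2ne_n^2)\}$ then has posterior mass at most $2\exp(-2M^2)$. Every other $\theta$ has feasible weights in $\cW=\cW(2Me_n)$. It suffices to show that $\|\theta-\theta_0\|=O_P(e_n)$ uniformly over these $\theta$.

For any random vector $Y$, the class $\{v^TY:\|v\|\le1\}$ has $\mathfrak R\le(E\|Y\|^2/n)^{1/2}$. For the mean, Lemma \ref{lem:cap} and $p\le ne_n^2$ now give
\[
\|\mu-\mu_0\|\le\sup_{w\in\cW}\sup_{\|v\|\le1}\sum_iw_iv^T\epsilon_i=O_P(e_n).
\]

For regression, apply the lemma to the classes $\{\epsilon v^Tx\}$ and $\{-|v^Tx|\}$ with $\|v\|\le1$, using contraction for the second. Uniformly over $w\in\cW$ and unit vectors $v$,
\begin{equation}\label{eq:two}
\sum_iw_i\epsilon_iv^Tx_i\le O_P(e_n),\qquad\sum_iw_i|v^Tx_i|\ge L-O_P(e_n).
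\end{equation}
For $\beta\ne\beta_0$, put $v=(\beta-\beta_0)/\|\beta-\beta_0\|$ and $G=\sum_iw_ig(Z_i,\beta)$. By Jensen's inequality,
\begin{equation}\label{eq:basic}
\|\beta-\beta_0\|\Big(\sum_iw_i|v^Tx_i|\Big)^2\le\|\beta-\beta_0\|\sum_iw_i(v^Tx_i)^2=\sum_iw_i\epsilon_iv^Tx_i-v^TG .
\end{equation}
Feasible weights have $G=0$, so \eqref{eq:two} completes the proof. \qed

\subsection*{S.6\quad Proof of Theorem \ref{thm:sparse}}

Put $e_n=(s\log p/n)^{1/2}$. Let $\cV_d$ be the set of vectors in the unit ball with at most $d$ nonzero coordinates. For any square integrable $b=b(Z)$,
\begin{equation}\label{eq:rad}
\mathfrak R(\{b\,v^Tx:v\in\cV_d\})\le d^{1/2}E\Big\|n^{-1}\sum_i\zeta_ib_ix_i\Big\|_\infty\le\|b\|_{L_2}\{2d\log(2p)/n\}^{1/2}.
\end{equation}
The second inequality is the sub-Gaussian maximal inequality, applied conditionally on the data with $\|x_i\|_\infty\le1$.

\emph{Step 1: the noise level.} We show that, with probability tending to one,
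\begin{equation}\label{eq:noise}
\Big\|n^{-1}\sum_i\epsilon_ix_i\Big\|_\infty\le3\sigma(\log p/n)^{1/2}\le\nu/2 .
\end{equation}
Let $N=\sum_i\epsilon_ix_i$, and let $N'$ be the same sum for an independent sample. By Chebyshev's inequality, each $|N'_j|$ is at most $2\sigma n^{1/2}$ with probability at least $3/4$. Hence
\[
\tfrac34\Pr\{\|N\|_\infty>3\sigma\sqrt{n\log p}\}\le\Pr\{\|N-N'\|_\infty>\sigma\sqrt n(3\sqrt{\log p}-2)\}.
\]
The summands of $N-N'$ are symmetric, so we may attach independent signs to them. In every coordinate their squares add up to at most $2\sum_i(\epsilon_i^2+\epsilon_i'^2)$. By the law of large numbers, this is at most $4.2n\sigma^2$ with probability tending to one. Hoeffding's inequality for the signs bounds the right side by $2p\exp\{-(3\sqrt{\log p}-2)^2/8.4\}+o(1)$, which tends to zero.

\emph{Step 2: the denominator.} Fix $\beta$ with $S(\beta)=S_0$ and $\|\beta-\beta_0\|\le(s/n)^{1/2}$. All probability bounds in this step are uniform in such $\beta$. Let $\tau=(s/n)^{1/2}(\log p)^{1/4}$, which tends to zero. By \eqref{eq:lip}, Lemma \ref{lem:weights} applies to the $s$ equations in $S_0$. Except with probability $O\{(\log p)^{-1/4}\}$, it gives capped weights $w_i\propto1+a_i$, with $|a_i|\le\tau$, that solve these equations and satisfy
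\[
\prod_inw_i\ge\exp(-s\sqrt{\log p})\ge p^{-s}.
\]

We check the remaining constraint. Put $b=\tau|\epsilon|+2|x^T(\beta-\beta_0)|$, so that $\|b\|_{L_2}\le3U\tau$. For $v\in\cV_{s+1}$ and $G=\sum_iw_ig(Z_i,\beta)$, on the event \eqref{eq:noise},
\[
(1-\tau)|v^TG|\le(s+1)^{1/2}\nu/2+P_n|b\,v^Tx| .
\]
By symmetrization, contraction and \eqref{eq:rad},
\[
E\sup_{v\in\cV_{s+1}}P_n|b\,v^Tx|\le\{U+o(1)\}\|b\|_{L_2}=o(s^{1/2}\nu).
\]
So $\sup_{v\in\cV_{s+1}}|v^TG|\le(s+1)^{1/2}\nu$ with probability tending to one, and then $G\in C(\beta)$. Thus $\Pr\{\Rs(\beta)<p^{-s}\}\to0$ uniformly. By Lemma \ref{lem:denom}, with probability tending to one,
\[
\int\Rs\,d\Pi\ge p^{-(c_1+1)s}/2 .
\]

\emph{Step 3: contraction.} On this event, each of the sets $\{|S(\beta)|>c_2s\}$ and $\{\Rs<p^{-(c_1+2)s}\}$ has posterior mass at most $2p^{-s}$. Take $\beta\ne\beta_0$ outside both sets. It has feasible weights in $\cW\{(c_1+2)^{1/2}e_n\}$, and $v=(\beta-\beta_0)/\|\beta-\beta_0\|$ lies in $\cV_d$ with $d=(c_2+1)s$. By Lemma \ref{lem:cap} and \eqref{eq:rad}, the bounds \eqref{eq:two} hold uniformly over these weights and directions.

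The vector $G$ vanishes on $S(\beta)$, and $v$ is supported on $S(\beta)\cup S_0$. Hence $|v^TG|\le\|G_{S_0}\|$. Let $m=|S(\beta)|+1$. If $s\le m$, the constraint gives $\|G_{S_0}\|^2\le m\nu^2$. If $s>m$, averaging the constraint over the subsets of $S_0$ of size $m$ gives $\|G_{S_0}\|^2\le s\nu^2$. In either case $|v^TG|\le d^{1/2}\nu=O(e_n)$. Now \eqref{eq:basic} gives $\|\beta-\beta_0\|=O_P(e_n)$ uniformly. \qed

\subsection*{S.7\quad Proof of Theorem \ref{thm:oracle}}

Keep $e_n=(s\log p/n)^{1/2}$. Choose $M_n\to\infty$ so slowly that $M_n\le\log p$, $M_ne_n\to0$ and $M_ne_n<\min_{j\in S_0}|\beta_{0j}|$. By Theorem \ref{thm:sparse}, the ball $\|\beta-\beta_0\|\le M_ne_n$ has posterior mass tending to one. Every point in it has $S(\beta)\supseteq S_0$. Split the ball into $\cB_0$, where $S(\beta)=S_0$, and the remainder $\cB_1$.

\emph{Larger models.} Under the prior, some coordinate outside $S_0$ is nonzero with probability at most $1/p$. Since the coordinates are independent and $\Rs\le1$,
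\begin{equation}\label{eq:over}
\int_{\cB_1}\Rs\,d\Pi\le p^{-1}(p^{-2}\gamma M_ne_n)^s=o(p^{-2s}n^{-s/2}).
\end{equation}

\emph{Tails in the true model.} Identify $\beta\in\cB_0$ with $\beta_{S_0}$. Write $h=n^{1/2}(\beta-\hat\beta)$, $r_i=y_i-x_i^T\beta$, $g_i=x_{i,S_0}r_i$ and $J_n=P_nx_{S_0}x_{S_0}^T$. Then $\bar g=-n^{-1/2}J_nh$. The matrices $J$ and $\Omega$ are positive definite by Condition 2. In probability, $J_n\to J$, and $n^{-1}\sum_ir_i^2\to\sigma^2$ uniformly on $\cB_0$.

Suppose that $\Rs(\beta)>0$, and let $w$ attain it. Then $\bar g=-n^{-1}\sum_i(nw_i-1)g_i$. The Cauchy--Schwarz inequality and \eqref{eq:chi} give
\[
\|J_nh\|^2\le-4\log\Rs(\beta)\cdot\frac sn\sum_ir_i^2 .
\]
So for some $c>0$, with probability tending to one,
\begin{equation}\label{eq:tail}
\Rs(\beta)\le\exp(-c\|h\|^2)\qquad\text{for all }\beta\in\cB_0 .
\end{equation}

\emph{Local limit.} Let $h$ range over a fixed compact set. The corresponding $\beta$ lie in $\cB_0$ with probability tending to one. Uniformly in $h$,
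\[
\max_i\|g_i\|=o_P(n^{1/2}),\qquad\bar g=O_P(n^{-1/2}),\qquad n^{-1}\sum_ig_ig_i^T=\Omega+o_P(1).
\]
Uniformly for $u$ in a compact set, Taylor's formula therefore gives
\[
\sum_i\log(1+n^{-1/2}u^Tg_i)=n^{1/2}u^T\bar g-u^T\Omega u/2+o_P(1).
\]
By concavity, the left side has a maximizer $\hat u=n^{1/2}\Omega^{-1}\bar g+o_P(1)$. As in Owen (1990), the ordinary EL weights for these $s$ equations are given by $nw_i=(1+n^{-1/2}\hat u^Tg_i)^{-1}$. Hence, uniformly in $h$,
\[
\max_i|nw_i-1|=o_P(1),\qquad\sum_i\log(nw_i)=-h^TV^{-1}h/2+o_P(1).
\]
With probability tending to one these weights obey the cap, and $\sum_i(nw_i-1)^2=O_P(1)$ by \eqref{eq:chi}. By \eqref{eq:noise}, the full vector $G=\sum_iw_ix_ir_i$ satisfies
\[
\|G\|_\infty\le\frac\nu2+\|\beta-\beta_0\|_1+\frac1n\Big\{\sum_i(nw_i-1)^2\sum_ir_i^2\Big\}^{1/2}=\frac\nu2+O_P(n^{-1/2}).
\]
This is below $\nu$ with probability tending to one. The weights are then feasible for $\Rs(\beta)$, and they are optimal because they are optimal under fewer constraints. Thus $\Rs(\beta)\to\exp(-h^TV^{-1}h/2)$ in probability, uniformly on compact sets of $h$.

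\emph{Conclusion.} Together with \eqref{eq:tail}, this gives
\[
\int_{\mathbb R^s}\big|\Rs(\beta)I(\beta\in\cB_0)-\exp(-h^TV^{-1}h/2)\big|\,dh\to0\quad\text{in probability}.
\]
Uniformly on $\cB_0$, the prior density in the variable $h$ is
\[
\{1+o(1)\}\,p^{-2s}n^{-s/2}(\gamma/2)^s\exp(-\gamma\|\beta_0\|_1).
\]
Hence $\int_{\cB_0}\Rs\,d\Pi$ has exact order $p^{-2s}n^{-s/2}$ in probability, and \eqref{eq:over} shows that $\cB_1$ is negligible. After normalization, the posterior law of $h$ converges to $\mathcal N(0,V)$ in total variation. \qed

\section*{References}
\begin{description}
\item[] Barron, A., M.J. Schervish, and L. Wasserman (1999). ``The Consistency of Posterior Distributions in Nonparametric Problems.'' \textit{Annals of Statistics} \textit{27}, 536--561.
\item[] Bhattacharya, A., D. Pati, and Y. Yang (2019). ``Bayesian Fractional Posteriors.'' \textit{Annals of Statistics} \textit{47}, 39--66.
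\item[] Boucheron, S., G. Lugosi, and P. Massart (2013). \textit{Concentration Inequalities}. Oxford University Press.
\item[] Castillo, I., J. Schmidt-Hieber, and A. van der Vaart (2015). ``Bayesian Linear Regression with Sparse Priors.'' \textit{Annals of Statistics} \textit{43}, 1986--2018.
\item[] Chang, J., S.X. Chen, and X. Chen (2015). ``High Dimensional Generalized Empirical Likelihood for Moment Restrictions with Dependent Data.'' \textit{Journal of Econometrics} \textit{185}, 283--304.
\item[] Chang, J., C.Y. Tang, and T.T. Wu (2018). ``A New Scope of Penalized Empirical Likelihood with High-dimensional Estimating Equations.'' \textit{Annals of Statistics} \textit{46}, 3185--3216.
\item[] Chang, J., C.Y. Tang, and Y. Zhu (2024). ``Bayesian Penalized Empirical Likelihood and Markov Chain Monte Carlo Sampling.'' \textit{arXiv:2412.17354}.
\item[] Chen, J., R.R. Sitter, and C. Wu (2002). ``Using Empirical Likelihood Methods to Obtain Range Restricted Weights in Regression Estimators for Surveys.'' \textit{Biometrika} \textit{89}, 230--237.
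\item[] Chen, S.X., L. Peng, and Y.L. Qin (2009). ``Effects of Data Dimension on Empirical Likelihood.'' \textit{Biometrika} \textit{96}, 711--722.
\item[] Cheng, Y., and Y. Zhao (2022). ``Empirical Likelihood Based Bayesian Variable Selection.'' \textit{arXiv:2206.05204}.
\item[] Chib, S., M. Shin, and A. Simoni (2018). ``Bayesian Estimation and Comparison of Moment Condition Models.'' \textit{Journal of the American Statistical Association} \textit{113}, 1656--1668.
\item[] Cover, T.M., and J.A. Thomas (2006). \textit{Elements of Information Theory}, 2nd ed. Wiley.
\item[] Csisz\'ar, I. (1984). ``Sanov Property, Generalized $I$-Projection and a Conditional Limit Theorem.'' \textit{Annals of Probability} \textit{12}, 768--793.
\item[] Ghosal, S., J.K. Ghosh, and A.W. van der Vaart (2000). ``Convergence Rates of Posterior Distributions.'' \textit{Annals of Statistics} \textit{28}, 500--531.
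\item[] Ghosh, S., and S. Chaudhuri (2019). ``Maximum Likelihood under Constraints: Degeneracies and Random Critical Points.'' \textit{arXiv:1910.01396}.
\item[] Grend\'ar, M., and G. Judge (2009). ``Asymptotic Equivalence of Empirical Likelihood and Bayesian MAP.'' \textit{Annals of Statistics} \textit{37}, 2445--2457.
\item[] Hjort, N.L., I.W. McKeague, and I. Van Keilegom (2009). ``Extending the Scope of Empirical Likelihood.'' \textit{Annals of Statistics} \textit{37}, 1079--1111.
\item[] Kitamura, Y. (2001). ``Asymptotic Optimality of Empirical Likelihood for Testing Moment Restrictions.'' \textit{Econometrica} \textit{69}, 1661--1672.
\item[] Koltchinskii, V., and S. Mendelson (2015). ``Bounding the Smallest Singular Value of a Random Matrix without Concentration.'' \textit{International Mathematics Research Notices} \textit{2015}, 12991--13008.
\item[] Lazar, N.A. (2003). ``Bayesian Empirical Likelihood.'' \textit{Biometrika} \textit{90}, 319--326.
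\item[] Lugosi, G., and S. Mendelson (2021). ``Robust Multivariate Mean Estimation: The Optimality of Trimmed Mean.'' \textit{Annals of Statistics} \textit{49}, 393--410.
\item[] O'Donnell, R. (2014). \textit{Analysis of Boolean Functions}. Cambridge University Press.
\item[] Owen, A.B. (1988). ``Empirical Likelihood Ratio Confidence Intervals for a Single Functional.'' \textit{Biometrika} \textit{75}, 237--249.
\item[] Owen, A.B. (1990). ``Empirical Likelihood Ratio Confidence Regions.'' \textit{Annals of Statistics} \textit{18}, 90--120.
\item[] Qin, J., and J. Lawless (1994). ``Empirical Likelihood and General Estimating Equations.'' \textit{Annals of Statistics} \textit{22}, 300--325.
\item[] Raskutti, G., M.J. Wainwright, and B. Yu (2011). ``Minimax Rates of Estimation for High-dimensional Linear Regression over $\ell_q$-Balls.'' \textit{IEEE Transactions on Information Theory} \textit{57}, 6976--6994.
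\item[] Schennach, S.M. (2005). ``Bayesian Exponentially Tilted Empirical Likelihood.'' \textit{Biometrika} \textit{92}, 31--46.
\item[] Shen, X., and L. Xu (2026). ``An Improved Dimensional Growth Rate for Empirical Likelihood.'' \textit{arXiv:2612.22418}.
\item[] Shi, Z. (2016). ``Econometric Estimation with High-dimensional Moment Equalities.'' \textit{Journal of Econometrics} \textit{195}, 104--119.
\item[] Tang, C.Y., and C. Leng (2010). ``Penalized High-dimensional Empirical Likelihood.'' \textit{Biometrika} \textit{97}, 905--920.
\item[] Tang, R., and Y. Yang (2022). ``Bayesian Inference for Risk Minimization via Exponentially Tilted Empirical Likelihood.'' \textit{Journal of the Royal Statistical Society, Ser.\ B} \textit{84}, 1257--1286.
\item[] Walker, S., and N.L. Hjort (2001). ``On Bayesian Consistency.'' \textit{Journal of the Royal Statistical Society, Ser.\ B} \textit{63}, 811--821.
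\item[] Yang, Y., and X. He (2012). ``Bayesian Empirical Likelihood for Quantile Regression.'' \textit{Annals of Statistics} \textit{40}, 1102--1131.
\item[] Zhang, T. (2006). ``From $\epsilon$-Entropy to KL-Entropy: Analysis of Minimum Information Complexity Density Estimation.'' \textit{Annals of Statistics} \textit{34}, 2180--2210.
\end{description}

\end{document}
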